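# Pseudolinearity without derivatives in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini and Martein used Kuhn–Tucker multipliers to characterize the efficient points of differentiable problems that are pseudolinear with respect to a cone. We remove differentiability. It is enough that each function be continuous on lines, and strictly monotone on every line through two points of which one dominates the other. The objective cone is any closed convex pointed cone, and the constraint cones are polyhedral. Each constraint function must vanish somewhere and, if the constraint reduces to an equation, be constant on every line joining two points with equal values. Gradients are replaced by normals to level sets, and the multiplier equation holds modulo a subspace. Among functions continuous on lines, no larger class of objectives admits such a test for both minimization and maximization. For Paretian cones and continuous functions with the above constancy property, the rule takes its classical form. A function with $m$ components then needs at most $\max\{m,2m-6\}$ multipliers, and this bound is attained for every $m$.

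**Key Words** Efficient points, pseudolinearity, nondifferentiable functions, Kuhn–Tucker conditions.

**AMS subject classifications** 90C29, 90C46, 26B25

## 1 Introduction

Chew and Choo [4] considered multiobjective programs whose objectives and constraints are differentiable and pseudolinear. They showed that efficiency is equivalent to the Kuhn–Tucker conditions with positive objective multipliers, with no constraint qualification.

Cambini and Martein [3] replaced the componentwise assumption by one on the vector functions as a whole. Their Theorem 4.4 gives the same characterization for an objective $F$ and a constraint function $G$ that are differentiable and pseudolinear with respect to Paretian cones, provided that
$$G'(x)(y-x)=0\iff G(x)=G(y).\tag{1.1}$$
We read that theorem at a point with $G(x_0)=0$, as in their Theorem 3.4; without this its sufficiency part fails. Other authors have weakened differentiability by means of Dini or Clarke derivatives [1, 11, 12]. As far as we know, those extensions impose pseudolinearity on each component separately.

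We use no derivative and make no such assumption on the components. Our hypothesis, *ordinal pseudolinearity*, asks for continuity on lines and for a monotonicity property of the order induced by the function. We obtain three results.

- The characterization of efficiency survives at every feasible point, with complementary slackness and for any closed convex pointed objective cone (Theorem 4.2). The constraint cones are polyhedral, and each constraint function must vanish somewhere. The analogue of (1.1), called *regularity*, is needed only for constraints that reduce to equations. The key fact is that the dominance cones of the constraints are automatically polyhedral (Theorem 2.1).
- Among functions continuous on lines, ordinal pseudolinearity is also necessary for such a test to hold for both minimization and maximization (Theorem 4.1).
- For continuous regular functions and Paretian cones, the Jacobian of a function with $m$ components can be replaced by a matrix with $\max\{m,2m-6\}$ rows, and in general by no smaller one (Theorem 3.1). Thus one multiplier per component always suffices exactly when $m\le6$.

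Several ingredients have precedents. Our monotonicity condition is related to the betweenness axiom of decision theory [5, 8]. The counting idea in Lemma 2.2 comes from order dimension [6]. The set $\partial F$ is a vector form of the Greenberg–Pierskalla subdifferential [7], and the subspace in our rule resembles the cones of constancy of [2]. Lemma 4.1 is a classical type of cone separation [9].

## 2 Pseudolinear vector functions revisited

This section describes the set of points that dominate a given point. Let $X\subset\mathbb R^n$ be open and convex. Let $C\subset\mathbb R^s$ be a closed convex pointed cone, and put $C^0=C\setminus\{0\}$. For $F:X\to\mathbb R^s$ we write
$$x\preceq y\ \text{ if } F(y)-F(x)\in C,\qquad x\prec y\ \text{ if } F(y)-F(x)\in C^0,\qquad x\sim y\ \text{ if }F(x)=F(y).$$
Points in these relations always belong to $X$, and lines are intersected with $X$. The symbols $\operatorname{cl}$, $\operatorname{ri}$ and $K^*$ denote closure, relative interior and the positive polar of a cone $K$. The Paretian cone is $\mathbb R^s_+$.

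**Definition 2.1** ([3]) *A differentiable $F$ is $(C^0,C^0)$-pseudolinear if, for all $x,y\in X$ and both signs,*
$$F(y)-F(x)\in\pm C^0\iff F'(x)(y-x)\in\pm C^0.$$

**Definition 2.2** *$F$ is ordinally pseudolinear (with respect to $C$) if it is continuous on every line and*
$$x\prec y\ \Longrightarrow\ x+t(y-x)\prec x+t'(y-x)\quad\text{whenever }t<t'.\tag{2.1}$$
*It is regular if, in addition, it is constant on every line through two distinct points $x\sim y$.*

**Remark 2.1** A $(C^0,C^0)$-pseudolinear function is ordinally pseudolinear. Indeed, let $x\prec y$, $d=y-x$ and $x_t=x+td$. Definition 2.1 at $x$ gives $x\prec x_t$ for $t>0$ and $x_t\prec x$ for $t<0$. Applied at $x_t$, it gives $F'(x_t)d\in C^0$ for every $t$, and then (2.1). Property (1.1) clearly implies regularity.

A scalar function is ordinally pseudolinear exactly when, on each line, it is continuous and either constant or strictly monotone. A vector of such functions is regular and ordinally pseudolinear for the Paretian cone.

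**Example 2.1** Let $\varphi:\mathbb R\to\mathbb R$ be continuous and nowhere differentiable, and let $F(t,w)=(w,-w,t+\varphi(w))$. This function is regular and ordinally pseudolinear for $\mathbb R^3_+$. It is nowhere differentiable, and its third component is neither quasiconvex nor quasiconcave.

For an ordinally pseudolinear $F$, set
$$D(x)=\{d:\ x\prec x+td\text{ for some }t>0\}.$$
By (2.1),
$$x\prec y\iff y-x\in D(x),\qquad y\prec x\iff x-y\in D(x).\tag{2.2}$$
Define the *dominance cone* $K(x)$ as follows.

- If $D(x)\neq\emptyset$, then $K(x)=\operatorname{cl}D(x)$.
- If $D(x)=\emptyset$ and $F$ is regular, then $K(x)$ is the set of $d$ such that $F$ is constant on $x+\mathbb Rd$.
- Otherwise $K(x)=\{0\}$.

We call $x$ *ordinary* in the first two cases, and we put $L(x)=\operatorname{span}K(x)$.

We shall use the following facts about a convex cone $K$ and a vector $u\in K$:
$$\begin{aligned}
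v\in K+\mathbb Ru&\iff u+tv\in K\text{ for all small }t>0,\\
v\in\operatorname{ri}(K+\mathbb Ru)&\ \Longrightarrow\ u+tv\in\operatorname{ri}K\text{ for all small }t>0.
\end{aligned}\tag{2.3}$$
The second follows from $\operatorname{ri}(K+\mathbb Ru)=\operatorname{ri}K+\mathbb Ru$ [13, Corollary 6.6.2]. Also, $u\in\operatorname{ri}K$ if and only if $K+\mathbb Ru=\operatorname{span}K$.

**Lemma 2.1** *Let $F$ be ordinally pseudolinear.*

*i) $K(x)$ is a closed convex cone, and $D(x)=K(x)\setminus(-K(x))$.*

*ii) If $x$ is ordinary, then $x\preceq y\iff y-x\in K(x)$, and $y\preceq x\iff x-y\in K(x)$.*

*iii) Let $x\preceq y$ and $d=y-x$. If one of the two points is ordinary, so is the other, and*
$$K(x)+\mathbb Rd=K(y)+\mathbb Rd.$$
*In that case $L(x)=L(y)$, and $d\in\operatorname{ri}K(x)$ if and only if $d\in\operatorname{ri}K(y)$.*

**Proof** i), ii) Suppose first that $D(x)\ne\emptyset$. Given $d_1,d_2\in D(x)$ and a small $\varepsilon>0$, put $a=x-\varepsilon d_2$ and $b=x+\frac\varepsilon2d_1$. Then $a\prec x\prec b$, so (2.1) gives
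$$b\prec 2b-a=x+\varepsilon(d_1+d_2).$$
Hence $d_1+d_2\in D(x)$, and $D(x)$ is convex.

Fix $u\in\operatorname{ri}D(x)$. If $y-x\in K(x)$, then $y-x+tu\in D(x)$ for $t>0$. Thus $x\prec y+tu$ for small $t>0$, and continuity on lines gives $x\preceq y$.

Conversely, let $x\preceq y$ and put $a=x-\varepsilon u$. Then $a\prec y$, so $x\preceq y\prec y+t(y-a)$ for small $t>0$. Hence $y-x+t(y-a)\in D(x)$, and letting $t\to0$ gives $y-x\in K(x)$.

The second equivalence in ii) is the first one applied to $-F$. Since $x\prec y$ means that $x\preceq y$ holds and $y\preceq x$ does not, the formula for $D(x)$ follows.

Now let $D(x)=\emptyset$. If $F$ is not regular, there is nothing to prove. If $F$ is regular, ii) follows from (2.2) and the definition of $K(x)$. Moreover, $K(x)$ is a subspace. Indeed, for $d_1,d_2\in K(x)$ we have $x+2\varepsilon d_1\sim x\sim x+2\varepsilon d_2$, so regularity gives $x+\varepsilon(d_1+d_2)\sim x$.

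iii) If $x\prec y$, then $d\in D(x)\cap D(y)$. If $x\sim y$, the same points strictly dominate $x$ and $y$. So both points are ordinary.

For $v\in K(y)$ we have $x\preceq y\preceq y+\varepsilon v$, whence $d+\varepsilon v\in K(x)$. For $v\in K(x)$ we have $x-\varepsilon v\preceq x\preceq y$, whence $d+\varepsilon v\in K(y)$. This proves the equality. The remaining assertions follow because $d\in K(x)\cap K(y)$. □

The next notion takes the place of the gradient.

**Definition 2.3** *Let $g:X\to\mathbb R$ and let $L$ be a subspace. A unit vector $\nu\in L$ is the level normal of $g$ at $x$ relative to $L$ if, for each $v\in L$ with $\nu^Tv\neq0$ and all sufficiently small $t>0$,*
$$g(x+tv)>g(x)\iff \nu^Tv>0.$$
*If no such vector exists, the level normal is $0$.*

Two different unit vectors $\nu,\nu'$ cannot both qualify, as the choice $v=\nu-\nu'$ shows. If $g$ is differentiable and the projection of $\nabla g(x)$ on $L$ is nonzero, the level normal is that projection, normalized.

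For the rest of this section, $G:X\to\mathbb R^m$ is ordinally pseudolinear for $\mathbb R^m_+$. We write $\nu_i$ for the level normal of $G_i$ at $x$ relative to $L=L(x)$.

**Lemma 2.2** *Let $D(x)\ne\emptyset$, $x\preceq b$ and $u=b-x$. Suppose that*
$$\operatorname{cl}(K(x)+\mathbb Ru)=\{v\in L:\nu^Tv\ge0\}$$
*for a unit vector $\nu\in L$. Then some index $i$ satisfies $\nu_i=\nu$ and $G_i(x)=G_i(b)$.*

**Proof** Take $a=x-\varepsilon u\in X$ with $\varepsilon>0$, so that $a\preceq x\preceq b$. By Lemma 2.1 iii), the cones $K(a)+\mathbb Ru$, $K(x)+\mathbb Ru$ and $K(b)+\mathbb Ru$ coincide. Their relative interior is $\{v\in L:\nu^Tv>0\}$, and $\nu^Tu=0$.

Put $y_k=a+\nu/k$ for large $k$. Since $\nu^T(b-y_k)<0$, the relation $y_k\preceq b$ fails. Hence there is one index $i$ such that
$$G_i(y_k)>G_i(b)\quad\text{for infinitely many }k.$$
Continuity on $a+\mathbb R\nu$ gives $G_i(a)\ge G_i(b)$, and so $G_i(a)=G_i(x)=G_i(b)$.

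Let $v\in L$ and $y=x+tv$, with $t>0$ small.

If $\nu^Tv>0$, then $y-a=\varepsilon u+tv\in\operatorname{ri}K(a)$ by (2.3). Lemma 2.1 iii) gives $y-a\in\operatorname{ri}K(y)$ and $L(y)=L$. Therefore $y-y_k\in K(y)$, that is $y_k\preceq y$, for all large $k$. It follows that $G_i(y)>G_i(x)$.

If $\nu^Tv<0$, then $b-y=u-tv\in K(b)$ by (2.3), so $G_i(y)\le G_i(b)=G_i(x)$. Thus $\nu_i=\nu$. □

**Theorem 2.1** *i) The cone $K(x)$ is polyhedral, and*
$$K(x)=\{v\in L:\ \nu_i^Tv\ge0,\ i=1,\dots,m\}.$$
*ii) If $x\preceq z$ and $z$ is ordinary, then*
$$K(x)+\mathbb R(z-x)=\{v\in L:\ \nu_i^Tv\ge0\text{ for all }i\text{ with }G_i(x)=G_i(z)\}.$$

**Proof** If $D(x)=\emptyset$, then $K(x)=L$ and $G$ is constant on $x+L$. All the $\nu_i$ vanish, and both claims are clear. Assume $D(x)\neq\emptyset$, and put $d=z-x$.

Let $v\in K(x)+\mathbb Rd=K(z)+\mathbb Rd$. By (2.3), $x-tv\preceq z$ for small $t>0$. If $G_i(x)=G_i(z)$, this gives $G_i(x-tv)\le G_i(x)$, which excludes $\nu_i^Tv<0$. This proves the inclusion $\subset$ in ii) and, taking $z=x$, in i).

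A full-dimensional closed convex set is the intersection of its tangent half-spaces, that is, of the half-spaces that are its only supporting half-space at some point [13, Theorem 18.8]. For $K(x)$, viewed in $L$, such a half-space equals $\operatorname{cl}(K(x)+\mathbb Ru)$ for some $u\in K(x)$. We may scale $u$ so that $x+u\in X$. By Lemma 2.2, the inner unit normal of the half-space is one of the $\nu_i$. This proves i).

Since $K(x)$ is polyhedral, $K(x)+\mathbb Rd$ is defined in $L$ by the inequalities of those facets of $K(x)$ that contain $d$. Fix such a facet, with inner unit normal $\nu$, and take $u$ in its relative interior. We have $u\in K(z)+\mathbb Rd$ and $d\in K(z)$, so $u+\lambda d\in K(z)$ for some $\lambda\geq0$.

Put $b=z+\varepsilon(u+\lambda d)$ with $\varepsilon>0$ small. Then $x\preceq z\preceq b$, and $b-x=(1+\varepsilon\lambda)d+\varepsilon u$ lies in the relative interior of the facet. Lemma 2.2 gives an index $i$ with $\nu_i=\nu$ and $G_i(x)=G_i(b)$. Hence $G_i(x)=G_i(z)$, which proves ii). □

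## 3 Substitutes for the Jacobian matrix

Under Definition 2.1 and (1.1), the cone $K(x)$ is described by the $m$ inequalities $G'(x)d\ge0$. Theorem 2.1 also uses $m$ inequalities, but only inside the subspace $L(x)$. We now determine how many are needed when no subspace is allowed. Put
$$\rho(m)=\max\{m,\,2m-6\}.$$

We need two known facts. The first is the Borsuk–Ulam theorem: a continuous odd map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^j$ has a zero if $j\le k$ [10, Theorem 2.1.1].

The second concerns a polyhedral cone $K$ with $f$ facets whose span has codimension $c\geq 1$. The least number of homogeneous linear inequalities describing $K$ is
$$f+c+1.\tag{3.1}$$
Indeed, each facet needs its own inequality, not identically zero on $K$. The inequalities vanishing on $K$ must positively span $(\operatorname{span}K)^\perp$, and the least number of vectors that does so is $c+1$.

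**Theorem 3.1** *Let $G:X\to\mathbb R^m$ be continuous, regular and ordinally pseudolinear for $\mathbb R^m_+$. For each $x\in X$ there is a matrix $B$ with $\rho(m)$ rows such that $K(x)=\{d:Bd\ge0\}$. For every $m$, there is a real analytic function of this kind, and a point, for which fewer rows do not suffice.*

**Proof** The last assertion is proved in Example 3.1. For the first, it is enough to use at most $\rho(m)$ rows, since zero rows can be added.

Write $K=K(x)$ and $\Lambda=K\cap(-K)$. Restricting $G$ to $x+\Lambda^\perp$ replaces $K$ by $K\cap\Lambda^\perp$, and $K=\Lambda+(K\cap\Lambda^\perp)$. So we may assume that $K$ is pointed.

Let $L=L(x)$, $\ell=\dim L$ and $c=n-\ell$, and let $f$ be the number of facets of $K$. If $c=0$, Theorem 2.1 applies. Assume $c\ge1$; we must bound $f+c+1$. By (2.1) and regularity:

$(*)$ If $y\preceq z$ are distinct points of a line through $p$, then $z-y\in K(p)$.

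*Step 1: $n\le m-1$.* Suppose that $n\ge m$. For small $\varepsilon>0$, consider the odd map
$$w\mapsto G(x+\varepsilon w)-G(x-\varepsilon w)$$
on the unit sphere of $\mathbb R^n$, with values taken modulo $(1,\dots,1)$. By the Borsuk–Ulam theorem, its value at some $w$ is $\lambda(1,\dots,1)$. Changing the sign of $w$ if necessary, we have $\lambda\ge0$.

If $\lambda=0$, then $\pm w\in K$ by $(*)$, although $K$ is pointed. If $\lambda>0$, continuity and $(*)$ put a neighbourhood of $w$ in $K$, although $c\geq1$. Hence $n\le m-1$, that is,
$$c+1\le m-\ell.\tag{3.2}$$
If $\ell\le2$, then $f=\ell$ and $f+c+1\le m$. From now on, $\ell\ge3$.

*Step 2: at least two components give no facet.* Choose $u\in\operatorname{ri}K$ with $b=x+u\in X$. All components of $G$ are nondecreasing from $x$ to $b$. Let
$$J=\{j:\ G_j(x+tu)>G_j(x)\text{ for all }t\in(0,1]\},$$
and let $I$ be the set of the remaining indices. After shortening $u$, we have $G_I(b)=G_I(x)$, where $G_I=(G_i)_{i\in I}$.

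A nonzero level normal $\nu_j$ is nonnegative on $K$, so $\nu_j^Tu>0$ and $j\in J$. Theorem 2.1 therefore gives
$$f\le|J|=m-|I|.\tag{3.3}$$

Take $p=x+\tau u$, with $\tau>0$ so small that $G_j(x)<G_j(p)<G_j(b)$ for $j\in J$ and that $K(p)$ is pointed. The second requirement can be met. Otherwise there would be points $p_k\to x$ and unit vectors $w_k\to w$ with $G(p_k+\varepsilon w_k)=G(p_k)$ for a fixed small $\varepsilon>0$. In the limit $x+\varepsilon w\sim x$, so $\pm w\in K$, which is impossible.

By Lemma 2.1 iii), $L(p)=L(b)=L$ and $u\in\operatorname{ri}K(b)$. Hence there is an open ball $U\subset X$, centred at $p$, such that

- $G_j(x)<G_j(y)<G_j(b)$ for all $y\in U$ and $j\in J$;
- $x\preceq y\preceq b$, and so $G_I(y)=G_I(p)$, for all $y\in U\cap(x+L)$.

Let $y\in U\setminus(x+L)$. The inequality $G_I(y)\ge G_I(p)$ would give $x\preceq y$, and the reverse inequality would give $y\preceq b$. Either would force $y\in x+L$. Thus $G_I(y)-G_I(p)$ has both a positive and a negative coordinate, and $|I|\ge2$.

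If $c=1$, then (3.3) gives $f+c+1\le m$. If $|I|\ge3$, then (3.2) and (3.3) give
$$f+c+1\le(m-3)+(m-\ell)\le2m-6.$$

*Step 3: the case $|I|=2$, $c\ge2$.* The set $U\setminus(x+L)$ is now connected. So we may name the two coordinates of $G_I-G_I(p)$ as $g,h$ in such a way that $g>0>h$ on this set. Both vanish on $U\cap(x+L)$.

Write $t^+=\max\{t,0\}$. For $(w,\sigma)$ on the unit sphere of $\mathbb R^n\times\mathbb R$, put
$$y=p+\delta(\tfrac12+\sigma)^+w,\qquad z=p-\delta(\tfrac12-\sigma)^+w,$$
with $\delta>0$ so small that these points always lie in $U$. Define
$$\Psi(w,\sigma)=\Big(G_J(y)-G_J(z),\ \ g(y)-g(z)+(\sigma-\tfrac12)^+-(-\sigma-\tfrac12)^+\Big)\in\mathbb R^{m-1}.$$
The antipodal map exchanges $y$ and $z$, so $\Psi$ is continuous and odd. We claim that it has no zero.

If $\sigma>\frac12$, then $z=p$ and the last coordinate of $\Psi$ is positive. The case $\sigma<-\frac12$ follows by oddness.

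If $|\sigma|\le\frac12$, then $y-z=\delta w\ne0$. At a zero of $\Psi$, the vectors $G(y)$ and $G(z)$ differ in at most one coordinate, so $y\preceq z$ or $z\preceq y$. By $(*)$, $w\in L(p)=L$. Then $h(y)=h(z)=0$, so $y\sim z$ and $\pm w\in K(p)$. This contradicts the pointedness of $K(p)$.

The Borsuk–Ulam theorem now gives $n\le m-2$. Together with (3.3), this yields
$$f+c+1\le(m-2)+(m-2-\ell)+1\le2m-6.\qquad\square$$

**Example 3.1** For $m\le6$, the identity of $\mathbb R^m$ needs $m$ rows. Let $m\ge7$ and $n=m-2$, and consider the three-dimensional subspace
$$M=\Big\{\big(v_0+v_1\cos\tfrac{2\pi j}{n}+v_2\sin\tfrac{2\pi j}n\big)_{j=1}^n:\ v_0,v_1,v_2\in\mathbb R\Big\}\subset\mathbb R^n.$$
Put $\varphi(x)=\operatorname{dist}(x,M)^2$ and $\psi(x)=\sum_jx_j$, and define
$$G(x)=\big(x_1,\dots,x_n,\ -\varphi(x),\ \varphi(x)e^{-\psi(x)}\big).$$
If $x\preceq y$ and $x\ne y$, then $\psi(y)>\psi(x)$ and
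$$\varphi(x)e^{\psi(y)-\psi(x)}\le\varphi(y)\le\varphi(x).$$
This forces $\varphi(x)=\varphi(y)=0$. Hence $x\prec y$ holds exactly when $x,y\in M$ and $y-x\in\mathbb R^n_+\setminus\{0\}$.

The function $G$ is therefore ordinally pseudolinear. It is analytic, and it is regular because it is injective. The cone $K(0)=M\cap\mathbb R^n_+$ is a cone over a regular $n$-gon. By (3.1), it needs $n+(n-3)+1=2m-6$ inequalities.

**Remark 3.1** Without regularity there is no bound in terms of $m$. The function $G(t,w)=(t,-\|w\|^2,\|w\|^2e^{-t})$ on $\mathbb R\times\mathbb R^c$ is ordinally pseudolinear, by the same calculation. Its cone $K(0)$ is a ray, which needs $c+2$ inequalities.

## 4 Efficiency conditions in vector optimization

We begin with the separation result used throughout this section.

**Lemma 4.1** *Let $K\subset\mathbb R^q$ be a closed convex cone, $A$ a $q\times n$ matrix and $T\subset\mathbb R^n$ a polyhedral cone. No $d\in T$ satisfies $Ad\in K\setminus(-K)$ if and only if there is $\alpha\in\mathbb R^q$ such that*
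$$\alpha^Ty>0\ \text{ for all }y\in K\setminus(-K),\qquad -A^T\alpha\in T^*.$$

**Proof** Sufficiency is immediate. For necessity, put $\Lambda=K\cap(-K)$, $K_1=K\cap\Lambda^\perp$ and $Q=AT+\Lambda$. The cone $K_1$ is closed and pointed, $Q$ is polyhedral, and $Q\cap K_1=\{0\}$.

If $K_1=\{0\}$, take $\alpha=0$. Otherwise, the convex hull of the unit vectors of $K_1$ is a compact subset of $K_1\setminus\{0\}$. Separating it strongly from $Q$ gives a vector $\alpha$ that is positive on $K_1\setminus\{0\}$ and nonpositive on $Q$. This vector vanishes on $\Lambda$, and $K\setminus(-K)=\Lambda+(K_1\setminus\{0\})$. □

A point $x_0\in S$ is *efficient* for minimizing $F$ on $S$ if no $y\in S$ satisfies $y\prec x_0$. Maximization is defined symmetrically. Set
$$\partial F(x_0)=\{\xi\in\mathbb R^n:\ \xi^T(y-x_0)<0\text{ whenever }y\prec x_0\}.$$
If $F$ is ordinally pseudolinear, this is the set of vectors that are positive on $D(x_0)$.

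The next theorem shows that ordinal pseudolinearity is forced, whichever generalized gradient is used.

**Theorem 4.1** *Let $F$ be continuous on lines. Then $F$ is ordinally pseudolinear if and only if there are sets $P(x)\subset\mathbb R^n$, $x\in X$, with the following property. For every polytope $S\subset X$, a point $x_0\in S$ is efficient for minimizing (maximizing) $F$ on $S$ exactly when some $\xi\in P(x_0)$ satisfies $\xi^T(y-x_0)\ge0$ $(\le0)$ for all $y\in S$.*

**Proof** **Necessity.** Take $P=\partial F$. Let $T$ be the cone generated by $x_0-S$ for minimization, and by $S-x_0$ for maximization. By (2.2), efficiency means $T\cap D(x_0)=\emptyset$. Apply Lemma 4.1 with $K=K(x_0)$ and $A$ the identity.

**Sufficiency.** Taking $S=\{x\}$ shows that $P(x)\ne\emptyset$. Say that $d$ *ascends* at $x$ if $\xi^Td>0$ for all $\xi\in P(x)$. Then $d$ and $-d$ cannot both ascend at $x$. Applied to segments contained in $X$, the hypothesis gives, for each $t>0$,
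$$\begin{aligned}
d\text{ ascends at }x&\iff x\prec y\text{ for some }y\in[x,x+td],\\
d\text{ ascends at }x&\iff y\prec x\text{ for some }y\in[x-td,x].
\end{aligned}$$

Let $d$ ascend at $x$, write $x_t=x+td$, and fix $b>0$ with $x_b\in X$. By continuity on lines, there is a largest $\theta\in[0,b]$ with $x\preceq x_\theta$. The relation $x\prec x_t$ holds for arbitrarily small $t>0$. Hence $\theta>0$, and we can fix such a $t<\theta$. Then $d$ ascends at $x_t$.

If $x\sim x_\theta$, then $x_\theta\prec x_t$, so $-d$ also ascends at $x_t$, which is impossible. Thus $x\prec x_\theta$, and $d$ ascends at $x_\theta$. If $\theta<b$, some $t'\in(\theta,b]$ has $x_\theta\prec x_{t'}$, contrary to the choice of $\theta$. Therefore $x\prec x_b$, and $d$ ascends at $x_b$.

Symmetrically, for $b<0$ we have $x_b\prec x$, and $d$ ascends at $x_b$. Since $x\prec y$ makes $y-x$ ascend at $x$, property (2.1) follows. □

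We now consider the problem
$$P_{min}:\quad \min F(x),\qquad x\in S=\{x\in X:\ G^k(x)\in-\mathbb R^{m_k}_+,\ k=1,\dots,r\}.$$
The maximization problem with constraints $G^k(x)\ge0$ reduces to it by a change of signs. A pointed polyhedral constraint cone $\{v:Nv\ge0\}$ is covered by replacing $G^k$ with $NG^k$. We assume:

**(A)** Each $G^k$ is ordinally pseudolinear for $\mathbb R^{m_k}_+$ and vanishes at some point $z_k\in X$. It is either regular or takes some value in $-\mathbb R^{m_k}_+\setminus\{0\}$.

Fix $x_0\in S$. Let $K_k(x)$ be the dominance cone of $G^k$, and put
$$L_k=\operatorname{span}K_k(x_0),\qquad L=L_1\cap\dots\cap L_r.$$
Let $\nu^k_i$ be the level normal of $G^k_i$ at $x_0$ relative to $L_k$. The index $0$ denotes the corresponding objects for $F$, and $D_0=D(x_0)$ refers to $F$.

**Theorem 4.2** *Let $F$ be ordinally pseudolinear with respect to a closed convex pointed cone $C$, let (A) hold, and let $x_0\in S$.*

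*i) $x_0$ is efficient for $P_{min}$ if and only if there are $\xi\in\partial F(x_0)$ and $\beta^k_i\ge0$ such that*
$$\xi+\sum_{k,i}\beta^k_i\nu^k_i\in L^\perp,\qquad \beta^k_iG^k_i(x_0)=0\ \text{ for all }k,i.$$

*ii) Let $C=\mathbb R^s_+$. Then $x_0$ is efficient if and only if there are $\alpha_i>0$ and $\beta^k_i\ge0$ such that*
$$\sum_{i=1}^s\alpha_i\nu^0_i+\sum_{k,i}\beta^k_i\nu^k_i\in(L_0\cap L)^\perp,\qquad \beta^k_iG^k_i(x_0)=0\ \text{ for all }k,i.$$

*iii) Let $C=\mathbb R^s_+$, and let $F$ and all the $G^k$ be continuous and regular. There are matrices $A$ and $B_k$, with $\rho(s)$ and $\rho(m_k)$ rows, each determined by $x_0$ and the corresponding function alone, with the following property. The point $x_0$ is efficient if and only if there are $\alpha\in\operatorname{int}\mathbb R^{\rho(s)}_+$ and $\beta_k\in\mathbb R^{\rho(m_k)}_+$ such that*
$$\alpha^TA+\sum_k\beta_k^TB_k=0,\qquad \beta_k^TB_k(z_k-x_0)=0\ \text{ for all }k.$$

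**Proof** By (A), $z_k$ is ordinary for $G^k$. So a point $y\in X$ satisfies the $k$-th constraint exactly when $z_k-y\in K_k(z_k)$. Using Lemma 2.1 iii), put
$$T_k=K_k(z_k)+\mathbb R(z_k-x_0)=K_k(x_0)+\mathbb R(z_k-x_0),\qquad T=\bigcap_{k=1}^rT_k.$$
Every $y\in S$ satisfies $x_0-y\in T$. Conversely, if $d\in T$, then (2.3) gives $x_0-td\in S$ for small $t>0$. By (2.2),
$$x_0\text{ is efficient}\iff T\cap D_0=\emptyset.\tag{4.1}$$
Theorem 2.1 ii) shows that $T$ is polyhedral, with
$$T=\{d\in L:\ (\nu^k_i)^Td\ge0\text{ whenever }G^k_i(x_0)=0\}.\tag{4.2}$$

i) Apply Lemma 4.1 with $K=K_0(x_0)$ and $A$ the identity. By (4.1), efficiency is equivalent to $-\xi\in T^*$ for some $\xi\in\partial F(x_0)$. By (4.2) and Farkas' lemma, $T^*$ is the sum of $L^\perp$ and the cone generated by the $\nu_i^k$ with $G^k_i(x_0)=0$.

ii) Let $A$ have rows $(\nu^0_i)^T$. Lemma 2.1 i) and Theorem 2.1 i) give
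$$D_0=\{d\in L_0:\ Ad\ge0,\ Ad\ne0\}.$$
Apply Lemma 4.1 with $K=\mathbb R^s_+$ and the polyhedral cone $T\cap L_0$. Then compute the polar of this cone from (4.2).

iii) Theorem 3.1 provides matrices with $K_0(x_0)=\{d:Ad\ge0\}$ and $K_k(x_0)=\{d:B_kd\ge0\}$. Thus $D_0=\{d:Ad\ge0,\ Ad\ne0\}$. By Lemma 4.1, efficiency is equivalent to $-A^T\alpha\in T^*$ for some $\alpha$ with positive coordinates. The cones $T_k$ are polyhedral, so $T^*=\sum_kT_k^*$. Finally, Farkas' lemma gives
$$T_k^*=\{B_k^T\beta:\ \beta\ge0,\ \beta^TB_k(z_k-x_0)=0\}.\qquad\square$$

**Remark 4.1** The numbers of multipliers in iii) cannot be lowered. Take the function of Example 3.1, with $x_0=0$, and let $K=K(0)$.

Use it first as the only constraint, with $z_1=0$, so that $S=-K$. Suppose a matrix $B$ makes the rule valid for all linear scalar objectives, each represented by its gradient. Then the rows of $B$ generate $K^*$, so $K=\{d:Bd\ge0\}$.

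Use it next as the objective. Suppose a matrix $A$ makes the rule valid for all linear constraints, each represented by its Jacobian. Taking $S=-\mathbb R_+d$ and using Lemma 4.1, we get $D(0)=\{d:Ad\ge0,\ Ad\neq0\}$. Passing to the closure gives $K=\{d:Ad\ge0\}$.

In both cases at least $\rho(m)$ rows are required. For $m\ge7$, neither the Jacobian nor any other matrix of its size can serve.

**Remark 4.2** Neither requirement in (A), beyond ordinal pseudolinearity, can simply be omitted. Let $Z\subset\mathbb R^n$ be nonempty and closed, and put $g=\operatorname{dist}(\cdot,Z)$. The function $(g,-g)$ is ordinally pseudolinear and has a zero. The function
$$\Big(\arctan x_1-2,\ \dots,\ \arctan x_n-2,\ -\sum_j\arctan x_j-2n,\ g(x)\Big)$$
is regular and ordinally pseudolinear, but has no zero. Both define the feasible set $Z$.

Take $Z=\{(0,0),(-2,1),(1,-2)\}$, $F(x)=x$ and $C=\mathbb R^2_+$. The origin is efficient but minimizes no $\xi\in\partial F(0)=\operatorname{int}\mathbb R^2_+$ on $Z$. Under rule i), applied first to $F$ and then to $\xi^Tx$, it would minimize one.

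Polyhedrality of the constraint cone cannot be omitted either. Let $G(x)=x$ and $F(x)=(-x_1,x_2)$ on $\mathbb R^3$, with $C=\mathbb R^2_+$ and constraint cone
$$V=\{v:\ v_1,v_3\ge0,\ v_1v_3\ge v_2^2\}.$$
The origin is efficient on $-V$. However, no function $-\alpha_1x_1+\alpha_2x_2$ with $\alpha_1,\alpha_2>0$ is minimized there, as the points $-(t^2,t,1)$ show for small $t>0$.

We finish by recovering the earlier theorems. Taking $z=x_0$, $C=\mathbb R^s_+$ and assuming (1.1), the next corollary is Theorem 4.4 of [3].

**Corollary 4.1** *Let $F$ be $(C^0,C^0)$-pseudolinear, with $C$ any closed convex pointed cone. Let the single constraint function $G$ be $(V^0,V^0)$-pseudolinear, with $V=\mathbb R^m_+$, and let $G(z)=0$ for some $z\in X$. Suppose that $G$ satisfies (1.1) or takes a value in $-V^0$. Then a feasible point $x_0$ is efficient if and only if there are $\alpha\in\operatorname{int}C^*$ and $\beta\in\mathbb R^m_+$ such that*
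$$\alpha^TF'(x_0)+\beta^TG'(x_0)=0,\qquad\beta^TG'(x_0)(z-x_0)=0.$$

**Proof** By Remark 2.1, Theorem 4.2 applies, and $D_0=\{d:F'(x_0)d\in C^0\}$. We claim that
$$K_1(x_0)=\{d:G'(x_0)d\ge0\}.$$
If some $d$ has $G'(x_0)d\in V^0$, this follows by taking the closure. Otherwise, by (2.2), $G(x_0)=0$ and $G$ takes no value in $-V^0$. Then (1.1) holds, and both sides equal $\ker G'(x_0)$.

Now use (4.1) and Lemma 4.1 with $K=C$ and $A=F'(x_0)$, and compute $T^*$ as in iii). The vectors positive on $C^0$ are exactly those of $\operatorname{int}C^*$. □

**Corollary 4.2** *Let $C=\mathbb R^s_+$, and let the constraints be $g_j(x)\le0$, $j=1,\dots,m$. Suppose that on each line every $F_i$ and every $g_j$ is continuous and either constant or strictly monotone. Let $a_i$ and $b_j$ be their level normals at a feasible point $x_0$, relative to $\mathbb R^n$. Then $x_0$ is efficient if and only if there are $\alpha_i>0$ and $\beta_j\ge0$ such that*
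$$\sum_i\alpha_ia_i+\sum_j\beta_jb_j=0,\qquad\beta_jg_j(x_0)=0\ \text{ for all }j.$$

**Proof** A constraint function with no zero is negative throughout $X$ and can be discarded. The others satisfy (A), with $m_k=1$.

For a scalar function, $K(x_0)\cup(-K(x_0))=\mathbb R^n$, so $L(x_0)=\mathbb R^n$. Theorem 2.1, applied to each $F_i$, gives $D_0=\{d:Ad\ge0,\ Ad\neq0\}$, where $A$ has rows $a_i^T$. The conclusion follows from (4.1), (4.2), Lemma 4.1 and Farkas' lemma. □

A differentiable pseudolinear scalar function is either constant or has nowhere vanishing gradient. For such functions, Corollary 4.2 is therefore the characterization of Chew and Choo [4].
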